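\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}

\begin{document}
\title{A Coupling Proof of a Monotonicity Criterion\\
for Strategic Queues in Two-Phase Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Coupling Proof of a Monotonicity Criterion}
\institute{}
\maketitle

\begin{abstract}
We revisit a first-come-first-served M/M/1-type queue whose rates are
modulated by a two-phase Markov chain. Customers see the queue length, but not
the phase, before they decide whether to join. Avrachenkov and Yechiali proved
that the utility of joining is strictly decreasing in the observed queue
length, provided that the stationary queue length is larger in the slow phase
than in the fast one in the likelihood ratio order. Their proof rests on
computing the mean sojourn times. We obtain the same result from a single
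coupling, without solving any equation. Under the same condition, the coupling
orders the sojourn times stochastically and gives a sharp lower bound on the
loss of utility per additional customer.
\end{abstract}

\section{Introduction}

We deal with a single-server first-come-first-served queue driven by a
continuous-time Markov chain $E(t)$ with two phases. In phase $i=1,2$,
customers arrive at rate $\lambda_i$, a busy server completes services at rate
$\mu_i$, and the phase changes at rate $\eta_i>0$. The phases are numbered so
that $\mu_1\le\mu_2$, and we exclude trivialities by taking $\mu_2>0$ and
$\lambda_1+\lambda_2>0$. This is the system of Yechiali and Naor
\cite{YechialiNaor1971}. As in Naor's model \cite{Naor}, an arriving customer
either balks and gets nothing, or stays until served and gets $R-c_wS$. Here
$R$ is the reward, $c_w>0$ is the cost of a unit of time and $S$ is the sojourn
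time.

The joining game for this system was analysed by Avrachenkov and Yechiali
\cite{AY2026} under four levels of information. Two of them concern us: (a)
the FO case, in which a customer sees the phase and the queue length, and (b)
the QO case, in which a customer sees the queue length only. In the QO case the
queue length is also a signal about the phase, so it is not evident that a
longer queue is worse. The main structural result of \cite{AY2026},
Proposition~2 there, says that it is worse under a likelihood ratio condition
on the stationary distribution. Equilibria satisfying that condition are
therefore of threshold type. Our aim is a simpler proof of this result, with no
added assumption. We do not revisit the closed-form expressions and the
limiting regimes of \cite{AY2026}.

The proof in \cite{AY2026} solves one linear system for the mean service times
and another for the matrix of phase transitions over a service. It then
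iterates a vector recursion, uses the second eigenvalue of that matrix to
compare the phases, and splits the increment of the mean sojourn time into
three terms. We replace all these steps by one observation: the customer who
sees the longer queue can be given \emph{more work and a server that is never
faster}. The only step we retain is the one-line passage from likelihood ratios
to posterior probabilities.

The tools are standard. In \cite{BurnetasDimitrakopoulos}, which is closest to
our argument, Burnetas and Dimitrakopoulos give two queues the same exponential
service requirements to show that, under threshold strategies, the delay grows
with the observed queue length. Their service speed is a nondecreasing function
of the queue length, and there is no hidden phase. Couplings are also used for
strategic feedback queues in \cite{TaylorWang}, and for arrival games with an
uncertain service rate in \cite{RavnerSakuma}. For servers whose speed follows
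an environment chain see e.g. \cite{MahabhashyamGautam}, and for
order-preserving couplings of Markov chains see the book \cite{Lindvall}.

\section{FO case: the phase is observed}

We first describe the sojourn time. Let each customer bring an independent
exponential amount of work with mean one, and let the server work at speed
$\mu_i$ in phase $i$. By lack of memory, services then end at rate $\mu_i$ in
phase $i$, so this is the system defined above.

Let $S(n,\alpha)$ be the sojourn time of a customer who joins behind $n$ others
(counting the one in service) when the phase is 1 with probability $\alpha$.
Later arrivals do not affect this customer. Thus, in distribution,
\begin{equation}
\label{eq:S}
S(n,\alpha)=\min\Bigl\{t\ge0:\ \int_0^t\mu_{E(u)}\,du=W_0+\dots+W_n\Bigr\},
\end{equation}
where $\Prob[E(0)=1]=\alpha$ and $W_0,W_1,\dots$ are exponential with mean one,
independent of each other and of the environment. The mean of $S(n,\alpha)$ is
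finite, because the phase and the customer's position form a finite Markov
chain in which departure can be reached from every state.

The FO case needs only $\alpha\in\{0,1\}$, but we allow any $\alpha$ for use in
the next section.

\begin{lemma}
\label{lem:coupling}
If $0\le\alpha\le\alpha'\le1$, then for every $n\ge0$
\begin{equation}
\label{eq:mean}
\E[S(n+1,\alpha')]\ \ge\ \E[S(n,\alpha)]+\frac{1}{\mu_2}.
\end{equation}
\end{lemma}
\noindent {\bf Proof:}
We construct two copies $E$ and $E'$ of the environment. Take $V$ uniform on
$(0,1)$. Start $E$ in phase 1 if and only if $V\le\alpha$, and start $E'$ in
phase 1 if and only if $V\le\alpha'$, so that $E'(0)\le E(0)$. Take also two
Poisson clocks with rates $\eta_1$ and $\eta_2$, independent of each other and
of $V$. Set both copies to phase 2 whenever the first clock rings, and to
phase 1 whenever the second one rings. Each copy then leaves phase $i$ at rate
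$\eta_i$, as it should. The copies keep their initial values until the first
ring and coincide from then on. Hence
$$
\mu_{E'(t)}\le\mu_{E(t)},\qquad t\ge0.
$$

Define $S=S(n,\alpha)$ from $E$ and $S'=S(n+1,\alpha')$ from $E'$ by
(\ref{eq:S}), using the same $W_0,W_1,\dots$, independent of $V$ and the
clocks. By time $S$ the first server has done exactly $W_0+\dots+W_n$ units of
work. The second server has done no more, so it has at least $W_{n+1}$ left,
and its speed never exceeds $\mu_2$. Therefore
\begin{equation}
\label{eq:path}
S'\ \ge\ S+\frac{W_{n+1}}{\mu_2}.
\end{equation}
Taking expectations gives (\ref{eq:mean}).
\hfill $\Box$

\medskip

With $\alpha=\alpha'=1$ or $\alpha=\alpha'=0$, the lemma shows that the mean
sojourn time in a given phase increases strictly, and without bound, with the
queue length. This recovers the phase-dependent thresholds found in
\cite{AY2026} for the FO case.

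\section{QO case: the phase is hidden}

Suppose now that a customer who sees the queue length $L=n$ joins with
probability $a_n$, and that the system has a stationary distribution
$p^a_{in}=\Prob[E=i,L=n]$ under the strategy $a=(a_n)_{n\ge0}$. Customers
arrive in state $(i,n)$ at rate $\lambda_ip^a_{in}$. So the Palm probability of
seeing the queue length $n$ is proportional to
$$
d_n=\lambda_1p^a_{1n}+\lambda_2p^a_{2n}.
$$
From any state the system can reach both phases at the same and at all smaller
queue lengths. Hence the support $\{n:d_n>0\}$ of the Palm distribution
consists of consecutive integers starting from 0. A customer who sees a queue
length $n$ in this support assigns probability
$\alpha_n=\lambda_1p^a_{1n}/d_n$ to phase 1, and the expected utility of
joining is
$$
U^a_n=R-c_w\,\E[S(n,\alpha_n)].
$$

We can now prove Proposition~2 of \cite{AY2026}, together with an explicit gap.

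\begin{proposition}
\label{prop:main}
Let $\mu_1\le\mu_2$, and let $a$ be a joining strategy whose stationary
distribution satisfies
\begin{equation}
\label{eq:lr}
p^a_{1,n+1}\,p^a_{2n}\ \ge\ p^a_{1n}\,p^a_{2,n+1}
\end{equation}
for all $n$ such that $n$ and $n+1$ are in the support of the Palm
distribution. Then, for all such $n$,
\begin{equation}
\label{eq:gap}
U^a_{n+1}\ \le\ U^a_n-\frac{c_w}{\mu_2}.
\end{equation}
In particular, $U^a_n$ is strictly decreasing on that support.
\end{proposition}
\noindent {\bf Proof:}
By (\ref{eq:lr}),
$$
\alpha_{n+1}-\alpha_n
=\frac{\lambda_1\lambda_2\,\bigl(p^a_{1,n+1}p^a_{2n}-p^a_{1n}p^a_{2,n+1}\bigr)}
{d_n\,d_{n+1}}\ \ge\ 0.
$$
Lemma~\ref{lem:coupling} with $\alpha=\alpha_n$ and $\alpha'=\alpha_{n+1}$
gives (\ref{eq:gap}).
\hfill $\Box$

\medskip

In a symmetric equilibrium, $a_n=1$ if $U^a_n>0$ and $a_n=0$ if $U^a_n<0$.
Thus an equilibrium that satisfies (\ref{eq:lr}) is a threshold strategy on the
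support of the Palm distribution, and it randomizes at one queue length at
most. The constant in (\ref{eq:gap}) cannot be improved in general: if
$\mu_1=\mu_2$, then $U^a_n=R-c_w(n+1)/\mu_2$ and equality holds.

Note also that (\ref{eq:path}) compares the sojourn times themselves. Under
(\ref{eq:lr}) it realizes $S(n,\alpha_n)$ and $S(n+1,\alpha_{n+1})$ so that the
latter is almost surely strictly larger. The utility therefore remains strictly
decreasing if $c_wS$ is replaced by any strictly increasing function of $S$
whose expectations are finite.

\section{Conclusion}

We proved by one pathwise comparison that the joining utility decreases with
the queue length in the FO case and, under the likelihood ratio condition
(\ref{eq:lr}), in the QO case. No formula for the mean sojourn time was needed.
The condition serves only to order the initial phases of the two coupled
environments, and the argument makes no claim about equilibria that violate it.

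\end{document}
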